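# Joint normality in total variation for debiased adaptive Huber regression: Gaussian and independent-component designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Debiased estimators in high-dimensional regression are usually shown to be normal for one coordinate, or over rectangles. We study the law of the whole vector in total variation, when the residuals may depend on the covariates. The score is first completed by one independent Gaussian term that fixes its sum of squared weights. For Gaussian covariates, the completed score satisfies a Berry–Esseen bound that does not involve the dimension $p$. If the conditional second moments are bounded, Lindeberg's condition gives convergence for every $p$, and bounded conditional third moments give the optimal rate $N^{-1/2}$. For covariates with independent sub-Gaussian components matching $m$ normal moments, and residuals with $m+1$ bounded conditional moments, convergence holds for $p=o(N^{m-1})$, and this range is sharp. Given independent pilot estimators, we deduce joint normality of a distributed debiased Huber estimator. For well-conditioned Gaussian designs, sufficiently accurate pilots and $p\to\infty$, its simultaneous intervals are asymptotically exact, uniformly over all conditionally centered errors with a given conditional variance bound.

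*Key words and phrases:* Berry–Esseen bound; debiased lasso; distributed data; heteroskedasticity; simultaneous inference; total variation.

## 1. Introduction

When a large sample is divided among many sites, regression must be carried out from short summaries. One may average local debiased estimators (Lee et al., 2017; Battey et al., 2018) or exchange gradients (Jordan et al., 2019). For heavy-tailed errors, the squared loss is often replaced by a Huber loss whose parameter grows with the sample size (Fan et al., 2017; Sun et al., 2020; Luo et al., 2022). Ma, Gao, Wang and Lian (preprint SS-2022-0375) combined these ideas with debiasing and hard-thresholding. They proved asymptotic normality of each coordinate for bounded covariates and errors independent of the covariates. For their communication-efficient estimator they also assumed a third moment.

A debiased vector is rarely used one coordinate at a time. It is thresholded, ranked and passed to multiple testing procedures, as if it were a single Gaussian observation. To justify all such uses at once, one needs a normal approximation in total variation.

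General central limit theorems do not supply this when $p$ exceeds the sample size $N$. For isotropic summands of length $O(\sqrt p)$, the convex-set bounds of Bentkus (2003) and Zhai (2018) require $p$ below about $N^{2/7}$ and $N^{2/5}$, respectively. A Poincaré inequality for the summands allows $p=o(N)$ in Wasserstein distance (Courtade et al., 2019), but excludes heavy tails. Exponentially large $p$ is possible for rectangles (Chernozhukov et al., 2017), which is the basis of simultaneous inference for the debiased lasso (Zhang and Cheng, 2017; Dezeure et al., 2017). The robust version of Kock and Preinerstorfer (2025) also concerns rectangles and assumes more than two moments. These theorems apply to more general summands than ours.

In this paper, we use the fact that a regression score multiplies each covariate vector by a *scalar*. If the covariates are Gaussian and the scalars are independent of them, the score is conditionally normal, as is well known. Independence fails under heteroskedasticity, and also for residuals from an imperfect pilot fit. We show that it can be dropped in any dimension. There are three main results.

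**(i)** For Gaussian covariates, a completed score obeys a Berry–Esseen bound in total variation with an absolute constant. The dependence between weights and covariates enters only through a conditional moment.

**(ii)** For independent sub-Gaussian components matching $m$ normal moments, and weights with $m+1$ bounded conditional moments, the sharp range is $p=o(N^{m-1})$. Symmetric components thus allow $p=o(N^2)$.

**(iii)** Given independent pilots, one round of communication yields a jointly normal debiased Huber estimator. For well-conditioned Gaussian designs and accurate pilots, its simultaneous intervals are asymptotically exact under two conditional error moments. They need neither a bootstrap nor a sandwich estimator.

The closest result we know is that of Lanconelli and Stan (2016). They used chaos expansions to prove a smoothed local limit theorem on Wiener space, for summands having a square-integrable density with respect to the Gaussian measure. Our summands are outside that setting, since randomly rescaling a Gaussian vector makes it singular to a fixed Gaussian law as $p\to\infty$. The completion removes this obstacle. Lindeberg's method with Gaussian smoothing and a completed variance is familiar from martingale limit theory (Bolthausen, 1982). Here we complete the realized sum of squared weights, which turns each replacement step into a Hermite expansion. For constant weights, the exponent in (ii) agrees with the entropic rates of Bobkov et al. (2013).

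Section 2 gives the limit theorems and their sharpness. Section 3 treats distributed regression, and Section 4 concludes. All proofs are in the Supplementary Material below.

## 2. Joint normality of the score via variance completion

We write $\|\cdot\|_q$ for the $\ell_q$-norm, $\|\cdot\|_F$ for the Frobenius norm and $t_+=\max(t,0)$. The distance $d_{TV}$ is the largest difference between the probabilities that two laws give to a Borel set. The letter $G$ denotes an independent $\mathcal N(0,I_p)$ vector.

For a nonnegative variable $U$ attached to an observation with covariate $x$, put
$$\|U\|_*=\big[E\{E(U\mid x)^2\}\big]^{1/2}.$$
This lies between $EU$ and $(EU^2)^{1/2}$, and it is at most any uniform bound on $E(U\mid x)$.

### 2.1 Completed score

Let $(x_i,w_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le N$, have $Ex_i=0$ and $\operatorname{Cov}(x_i)=\Sigma$. Define
$$V=\frac1N\sum_{i=1}^N w_i^2,\qquad v=EV,\qquad \Gamma=\frac1N\sum_{i=1}^N\operatorname{Cov}(w_ix_i).$$
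Fix a level $\kappa$ with $\kappa^2>v$, and take an independent $x_0\sim\mathcal N(0,\Sigma)$. The *completed score* is
$$S=\frac1{\sqrt N}\sum_{i=1}^N w_ix_i+(\kappa^2-V)_+^{1/2}\,x_0. \tag{2.1}$$
We compare its law with
$$\mathcal G=\mathcal N\big(ES,\ \Gamma+(\kappa^2-v)\Sigma\big).$$
For Gaussian covariates, $x_0$ can be one unused row of the design. In that case (2.1) requires no knowledge of $\Sigma$ and no external randomization.

### 2.2 Theoretical results

**(C1)** $x_i=\Sigma^{1/2}z_i$ with $\Sigma$ positive definite, and one of the following holds.

- **(G)** $z_i\sim\mathcal N(0,I_p)$.
- **(I$_m$)** The coordinates of $z_i$ are independent and share their first $m\ge2$ moments with $\mathcal N(0,1)$. They satisfy $(E|z_{ij}|^q)^{1/q}\le K\sqrt q$ for all $q\ge1$.

**(C2)** The pairs $(x_i,w_i)$ are independent, and $\|w_i^2\|_*<\infty$.

The pairs need not be identically distributed, and $w_i$ may be a discontinuous function of all coordinates of $x_i$. Constants $C$ are absolute under (G), and depend only on $(K,m)$ under (I$_m$).

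**Theorem 1.** *Assume (C1)–(C2) and $\kappa^2\ge v+2\rho^2$ for some $\rho>0$. Let*
$$h_i=\frac{w_i}{\rho\sqrt N},\qquad \Lambda=\sum_{i=1}^N\big\|\min(h_i^2,|h_i|^3)\big\|_* .$$
*Then, for all $N$ and $p$,*
$$d_{TV}(S,\mathcal G)\le C\Lambda\quad\text{under (G)},$$
$$d_{TV}(S,\mathcal G)\le C\Big(\Lambda+\sqrt p\sum_{i=1}^N\big\||h_i|^{m+1}\big\|_*\Big)\quad\text{under (I}_m).$$

For $\sigma>0$, define
$$U_N(t)=\frac{t^2}{\sigma^2}\min\Big(1,\frac{|t|}{\sigma\sqrt N}\Big),\qquad \ell_N(w)=\frac1N\sum_{i=1}^N EU_N(w_i).$$
When $Ew_i^2\le\sigma^2$, the statement $\ell_N(w)\to0$ is Lindeberg's condition for the scalars $w_i/\sigma$. It holds for any fixed law with finite variance.

**Corollary 1.** *Assume (C1)–(C2), $E(w_i^2\mid x_i)\le\sigma^2$, and $\kappa^2\ge v+2\eta^2\sigma^2$ with $0<\eta\le1$. Let $\mu\ge1$.*

*(a) Under (G), $d_{TV}(S,\mathcal G)\le C\eta^{-3}\ell_N(w)^{1/2}$.*

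*(b) Under (G), if $E(|w_i|^3\mid x_i)\le\mu\sigma^3$, then $d_{TV}(S,\mathcal G)\le C\mu\eta^{-3}N^{-1/2}$.*

*(c) Under (I$_m$), if $E(|w_i|^{m+1}\mid x_i)\le\mu\sigma^{m+1}$, then*
$$d_{TV}(S,\mathcal G)\le C\mu\eta^{-m-1}\Big(\frac1{\sqrt N}+\sqrt{\frac p{N^{m-1}}}\Big).$$

**Remark 1.** If one of these bounds tends to zero for fixed $\eta$, it still does so when $\eta\to0$ slowly enough. Taking $\kappa^2=v+2\eta^2\sigma^2$ then adds only $o(\sigma^2)\Sigma$ to the covariance.

The next theorem shows that the dimension range and the rate cannot be improved. It also shows that adding Gaussian noise of a fixed size does not suffice.

**Theorem 2.** *Let $\Sigma=I_p$, $\kappa=2$ and $N\to\infty$. Let $e_i$ be i.i.d. from a fixed centered law on $[-1,1]$, independent of the covariates.*

*(a) Let the $z_{ij}$ be i.i.d. from a fixed law satisfying (I$_m$) whose $(m+1)$th moment is not the normal one. Let $w_i=e_i$ with $Ee_i^{m+1}\ne0$. Then $d_{TV}(S,\mathcal G)\to0$ if and only if $p=o(N^{m-1})$.*

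*(b) Under (G), let $w_i=e_i$ with $\operatorname{Var}(e_i^2)>0$. Define $S^\circ$ by replacing $V$ with $v$ in (2.1). If $p/N\to\infty$, then $d_{TV}(S^\circ,\mathcal G)\to1$.*

*(c) Under (G) with $p=1$, let $w_i=e_i\operatorname{sign}(x_i)$ with $Ee_i^3\ne0$. Then $\liminf\sqrt N\,d_{TV}(S,\mathcal G)>0$.*

**Remark 2.** Theorem 1 also applies to elliptical covariates with known $\Sigma$, including heavy-tailed ones. Suppose $u_i=\Sigma^{-1/2}x_i$ is spherical and almost surely nonzero. Draw independent chi variables $R_i$ with $p$ degrees of freedom, and set
$$x_i'=\frac{R_i}{\|u_i\|_2}\,x_i,\qquad w_i'=\frac{\|u_i\|_2}{R_i}\,w_i.$$
Then $x_i'$ is Gaussian and $w_i'x_i'=w_ix_i$. If these pairs satisfy (C2), the bound under (G) holds with $V$, $v$ and $\Lambda$ computed from them.

## 3. Sparse and debiased estimator via the completed score

### 3.1 Distributed completed adaptive Huber estimator

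Suppose that $N$ independent observations, stored at $M$ sites, follow
$$y_i=\beta_0^*+x_i^\top\beta^*+\varepsilon_i .$$
Our target is the slope vector $\beta^*$. Let $\tilde\beta_0,\tilde\beta,\tilde\Theta$ be pilot estimators of $\beta_0^*,\beta^*$ and $\Theta=\Sigma^{-1}$, computed from other observations. With Huber's score $\psi_\tau(t)=\operatorname{sign}(t)\min(|t|,\tau)$, put
$$r_i=y_i-\tilde\beta_0-x_i^\top\tilde\beta,\qquad w_i=\psi_\tau(r_i).$$
Each site sends its sums of $w_ix_i$ and $w_i^2$, which are $p+1$ numbers. The central site forms $S$ by (2.1) and returns
$$\hat\beta=\tilde\beta+N^{-1/2}\tilde\Theta S. \tag{3.1}$$
Given the pilots, this estimator does not depend on how the observations are divided among the sites.

### 3.2 Simultaneous intervals and thresholding

For $\alpha\in(0,1)$, let $q_\alpha$ solve $\{2\Phi(q_\alpha)-1\}^p=1-\alpha$, where $\Phi$ is the standard normal distribution function. Put
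$$\nu_j=q_\alpha\,\kappa\,(\tilde\Theta_{jj}/N)^{1/2}.$$
We use the intervals $\hat\beta_j\pm\nu_j$ and the sparse estimator with coordinates $\mathcal T(\hat\beta)_j=\hat\beta_jI(|\hat\beta_j|>\nu_j)$.

### 3.3 Theoretical results

**(C3)** $E(\varepsilon_i\mid x_i)=0$ and $E(\varepsilon_i^2\mid x_i)\le\sigma^2$.

**(C4)** The pilots and $\kappa$ are independent of the $N$ observations and of $x_0$. Conditionally on them, $E(r_i-\varepsilon_i)^2\le\sigma^2$ and $\kappa^2\ge v+2\eta^2\sigma^2$, where $0<\eta\le1$.

Condition (C3) lets the scale, skewness and tails of the error vary with the covariates and across sites. In (C4), $E(r_i-\varepsilon_i)^2$ is the prediction error of the pilot.

Conditionally on the pilots and $\kappa$, define
$$D=\tilde\Theta\Sigma^{1/2},\qquad \Delta=\sqrt N(\tilde\Theta\Sigma-I)(\beta^*-\tilde\beta),\qquad A=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}-vI.$$
Here $\Delta$ is the usual second-order debiasing remainder, which vanishes if $\tilde\Theta=\Theta$. For $b\in\mathbb R^p$, let
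$$d(b)=d_{TV}\Big(\sqrt N(\hat\beta-\beta^*),\ \mathcal N\big(\Delta+Db,\ D(\kappa^2I+A)D^\top\big)\Big).$$

**Theorem 3.** *Assume (C1), (C3) and (C4), and condition on the pilots and $\kappa$. Then $\|A\|_F\le C\sigma^2$, and the following hold for all $N$, $M$ and $p$.*

*(a) Under (G), if $\tau=\sigma\sqrt N/\omega$ with $\omega>0$, there is a nonrandom $b$ with $\|b\|_2\le\sigma\omega$ and $d(b)\le C/(\eta^3\omega)$.*

*(b) Under (G), if $\sigma\sqrt N\le\tau\le\infty$, then $d(0)\le C\eta^{-3}\{\ell_N(\varepsilon)^{1/2}+N^{-1/2}\}$.*

*(c) If $\sigma\sqrt N\le\tau\le\infty$, the bounds of Corollary 1(b) and (c) hold for $d(0)$, under the respective design conditions and with the moment conditions imposed on $\varepsilon_i$.*

**Remark 3.** Part (b) gives joint normality without a third moment. Part (a) is uniform over (C3), at the price of a bias $b$. This bias is bounded in $\ell_2$, and the covariance perturbation $A$ is bounded in Frobenius norm. For a well-conditioned design, each can therefore disturb only a few coordinates, which leads to the next theorem.

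**Theorem 4.** *Consider any sequence of models satisfying (G) and (C3), with $p\to\infty$ and the eigenvalues of $\Sigma$ bounded away from $0$ and $\infty$. Let $\tau=\sigma\sqrt N/\omega$, where $\omega=o(\sqrt{\log p})$ and $\eta^3\omega\to\infty$. Assume the independence in (C4). Suppose that, with probability tending to one, the inequalities in (C4) hold and $\kappa/\sigma$ lies in a fixed compact subset of $(0,\infty)$. Suppose also that*
$$\|\Delta\|_\infty=o_p\Big(\frac{\sigma}{\sqrt{\log p}}\Big),\qquad \max_j\|\tilde\Theta_j-\Theta_j\|_2=o_p\Big(\frac1{\log p}\Big), \tag{3.2}$$
*where the subscript $j$ denotes a row. Then, for every fixed $\alpha\in(0,1)$,*
$$P\big(|\hat\beta_j-\beta_j^*|\le\nu_j\text{ for all }j\le p\big)\to1-\alpha .$$

The error laws may change arbitrarily along the sequence, so no uniform integrability is assumed.

**Corollary 2.** *Under the conditions of Theorem 4, let $\beta^*$ have $s$ nonzero coordinates. With probability at least $1-\alpha-o(1)$, $\mathcal T(\hat\beta)$ selects no zero coefficient, selects every $j$ with $|\beta_j^*|>2\nu_j$, and satisfies $\|\mathcal T(\hat\beta)-\beta^*\|_2\le2\sqrt s\max_j\nu_j$.*

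**Remark 4.** If the pilot prediction error is at most $\eta^2\sigma^2$, one may take $\kappa^2=(1+3\eta^2)\sigma^2$.

For i.i.d. data, $\kappa$ can instead follow the actual residual scale. The average $\hat v$ of $w_i^2$ over $\lceil N/\omega\rceil$ further observations has variance at most $2\sigma^4/\omega$, because $Ew_i^4\le2\tau^2\sigma^2$. Hence $\kappa^2=\max(\hat v+3\eta^2\sigma^2,c\sigma^2)$ is admissible for any fixed $c>0$ when $\eta^4\omega\to\infty$. With this choice, $\sigma$ need only be a rough upper bound.

**Remark 5.** If $\Sigma$ is known, (3.2) is automatic. Otherwise, suppose that $\tilde\beta$ uses $N_1\le N$ observations and that $\tilde\Theta$ uses one site of size $n$. Suppose that they attain the usual rates
$$\|\tilde\beta-\beta^*\|_2=O_p\Big(\sigma\sqrt{\frac{s\log p}{N_1}}\Big),\qquad \max_j\|\tilde\Theta_j-\Theta_j\|_2=O_p\Big(\sqrt{\frac{s_1\log p}{n}}\Big),$$
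where $s\ge1$ and $s_1$ is the row sparsity of $\Theta$. Since $\Delta=\sqrt N(\tilde\Theta-\Theta)\Sigma(\beta^*-\tilde\beta)$, condition (3.2) holds when $ss_1\log^3p=o(nN_1/N)$. For $N_1\asymp N$ and $s_1\asymp s$, this is one factor $\log p$ more than Theorem 5 of Ma et al. requires for a single coordinate.

## 4. Conclusion

After variance completion, a regression score is close to Gaussian on every Borel set, even when its weights depend on the covariates. Under the stated moment conditions, this holds in every dimension for Gaussian designs, and in the sharp range $p=o(N^{m-1})$ under (I$_m$). Our design conditions neither contain nor are contained in those of Ma et al. The regression results use independent pilots and concern the slopes only. We have not treated pilots computed from the same observations, or general dependent covariates.

## Supplementary Material

### S1. Three lemmas

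Let $H_a=\mathrm{He}_a/\sqrt{a!}$ be the orthonormal Hermite polynomials, and let $H_\gamma(u)=\prod_jH_{\gamma_j}(u_j)$ for a multi-index $\gamma$. For Borel $\phi:\mathbb R^p\to[0,1]$, put
$$c_\gamma=E\{\phi(G)H_\gamma(G)\},\qquad Q_k=\sum_{|\gamma|=k}c_\gamma H_\gamma .$$
Then $\sum_\gamma c_\gamma^2\le1$. Mehler's formula states that, for every $u\in\mathbb R^p$ and $|t|<1$,
$$F_t(u):=E\phi\big(tu+\sqrt{1-t^2}\,G\big)=\sum_{k\ge0}t^kQ_k(u). \tag{S.1}$$
It holds pointwise because the density of $\mathcal N(tu,(1-t^2)I)$ relative to $\mathcal N(0,I)$ is square integrable, with Hermite coefficients $t^{|\gamma|}H_\gamma(u)$.

Let $z$ be distributed as one of the $z_i$. Conditioning on $z$ and applying Cauchy–Schwarz gives
$$E\{U|q(z)|\}\le\|U\|_*\{Eq(z)^2\}^{1/2}. \tag{S.2}$$
Under (C1), $\operatorname{Var}(z^\top Bz)\le C\|B\|_F^2$ for symmetric $B$. Taking $q$ linear or centered quadratic therefore yields, for any scalar $W$,
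$$\|E(Wz)\|_2\le\big\||W|\big\|_*,\qquad \|E\{W(zz^\top-I)\}\|_F\le C\big\||W|\big\|_* . \tag{S.3}$$

**Lemma 1.** *Under (G), $EQ_k(z)^2\le1$ for all $k$. Under (I$_m$), $EQ_k(z)^2\le C$ for $k\le m$, and $EQ_k(z)^2\le2R^{2k}$ for all $k$, where*
$$R=2K_1p^{1/(2m+2)},\qquad K_1=(K+1)\sqrt{2e}.$$

*Proof.* Under (G) this is orthonormality. Assume (I$_m$). Since $\mathrm{He}_a(t)=E(t+\mathrm iG_1)^a$, Minkowski's inequality and $a!\ge(a/e)^a$ give
$$\{EH_a(z_j)^2\}^{1/2}\le\frac{\{(K+1)\sqrt{2a}\}^a}{\sqrt{a!}}\le K_1^a .$$
Moment matching gives $EH_a(z_j)=0$ for $1\le a\le m$.

For $k\le m$, terms of $Q_k(z)$ whose multi-indices have different supports are therefore orthogonal. Each support carries at most $2^k$ multi-indices of degree $k$. Hence $EQ_k(z)^2\le2^kK_1^{2k}$.

For general $k$, put $\theta=K_1/R\le1/2$. Take a finite sequence $(d_a)$, and let $\bar d^{\,2}=\sum_{a\ge1}d_a^2$ and $T=\sum_aR^{-a}d_aH_a(z_j)$. Summing geometric series after Cauchy–Schwarz gives
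$$|ET|\le|d_0|+\sqrt{4/3}\,\theta^{m+1}\bar d,\qquad \operatorname{Var}(T)\le\bar d^{\,2}/3 .$$
Another application of Cauchy–Schwarz gives $(ET)^2\le(1+2\theta^{2m+2})(d_0^2+2\bar d^{\,2}/3)$. Thus the linear map $(d_a)\mapsto T$, from $\ell_2$ to $L^2$, has squared norm at most $1+2\theta^{2m+2}$.

The coordinates are independent, and the norms of Hilbert space operators multiply under tensor products. Therefore
$$R^{-2k}EQ_k(z)^2\le(1+2\theta^{2m+2})^p\le\exp(2\cdot4^{-m-1})\le2.\qquad\square$$

**Lemma 2.** *Let $B$ be symmetric, $\delta=\max(\|a\|_2,\|B\|_F^{1/2})\le1/2$, and $W\sim\mathcal N(a,I+B)$. Then*
$$\Big|E\phi(W)-\sum_{k\le2}EQ_k(W)\Big|\le12\delta^3 .$$

*Proof.* The case $\delta=0$ is trivial. The density of $W$ relative to $\mathcal N(0,I)$ has Hermite coefficients $g_\gamma=EH_\gamma(W)$. Gaussian integration and Parseval's identity give
$$\sum_\gamma g_\gamma^2=\det(I-B^2)^{-1/2}\exp\{a^\top(I-B)^{-1}a\}.$$
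The generating function of the coefficients is
$$E\exp(t^\top W-\|t\|_2^2/2)=\exp(t^\top a+t^\top Bt/2).$$
So replacing $(a,B)$ by $(ra,r^2B)$ multiplies $g_\gamma$ by $r^{|\gamma|}$. Take $r=1/(2\delta)\ge1$. Then $\|ra\|_2\le1/2$ and $\|r^2B\|_F\le1/4$, whence
$$\sum_\gamma r^{2|\gamma|}g_\gamma^2\le(15/16)^{-1/2}e^{1/3}\le2 .$$
The difference in the lemma equals $\sum_{|\gamma|\ge3}c_\gamma g_\gamma$. Its absolute value is at most $\sqrt2\,r^{-3}\le12\delta^3$. $\square$

Now let $h$ be a scalar jointly distributed with $z$, and define
$$a=E(hz),\qquad B=\operatorname{Cov}(hz)-(Eh^2)I,\qquad \lambda=\|\min(h^2,|h|^3)\|_* .$$
Under (G), set $t_0=1/2$ and $\zeta=\lambda$. Under (I$_m$), set $t_0=1/(2R)$ and $\zeta=\lambda+\sqrt p\,\||h|^{m+1}\|_*$.

**Lemma 3.** *There is $c_0>0$, absolute under (G) and depending only on $(K,m)$ under (I$_m$), such that $\lambda\le c_0$ implies $\|B\|_F\le1/4$ and*
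$$P(|h|>t_0)+\Big|E\{F_h(z)I(|h|\le t_0)\}-E\phi\{a+(I+B)^{1/2}G\}\Big|\le C\zeta .$$

*Proof.* We compare both expectations with $P_2=\sum_{k\le2}E\{h^kQ_k(z)\}$.

*The Gaussian expectation.* Splitting at $|h|=1$ and using Jensen's inequality gives $\|h^2\|_*\le\lambda^{2/3}+\lambda\le2\lambda^{2/3}$. Also $\|a\|_2^2\le Eh^2$, and
$$B+aa^\top=E\{h^2(zz^\top-I)\}. \tag{S.4}$$
By (S.3), the quantity $\delta$ of Lemma 2 satisfies $\delta^3\le C\lambda$. In particular, $\delta\le1/2$ when $c_0$ is small.

The polynomial $Q_1(u)$ is linear in $u$, and $Q_2(u)$ is linear in $uu^\top-I$. So (S.4) shows that $\sum_{k\le2}EQ_k(W)=P_2$ for $W\sim\mathcal N(a,I+B)$. By Lemma 2, the Gaussian expectation is within $C\lambda$ of $P_2$.

*The other expectation.* By (S.1) and (S.2), its distance from $P_2$ is at most
$$\sum_{k\le2}\big\||h|^kI(|h|>t_0)\big\|_*\{EQ_k(z)^2\}^{1/2}+\sum_{k\ge3}\big\||h|^kI(|h|\le t_0)\big\|_*\{EQ_k(z)^2\}^{1/2}.$$
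We bound both sums using Lemma 1. The bounds also justify exchanging the series with the expectation.

Under (G), $|h|^kI(|h|>1/2)\le8\min(h^2,|h|^3)$ for $k\le2$. The second sum is at most $\sum_{k\ge3}2^{3-k}\lambda=2\lambda$.

Under (I$_m$), we have $R^{m+1}=C\sqrt p$. For $k\le2$,
$$|h|^kI(|h|>t_0)\le(2R)^{m+1}|h|^{m+1}.$$
The terms with $3\le k\le m$ contribute at most $C\lambda$. Those with $k>m$ contribute at most
$$\sqrt2\sum_{k>m}R^kt_0^{\,k-m-1}\big\||h|^{m+1}\big\|_*=2\sqrt2\,R^{m+1}\big\||h|^{m+1}\big\|_* .$$
In both cases the total is at most $C\zeta$. The inequalities for $k=0$ also give $P(|h|>t_0)\le C\zeta$. $\square$

### S2. Proofs of Theorem 1 and Corollary 1

Total variation is invariant under invertible linear maps, so we may take $\Sigma=I$ and $\rho=1$. We may also assume $\Lambda\le c_0$, since otherwise the bounds are trivial. Let $a_i,B_i,\zeta_i$ be the quantities of Lemma 3 for $(z_i,h_i)$. Put $V_i=\sum_{l\le i}h_l^2$ and $v_i=EV_i$, so that $\kappa^2\ge v_N+2$. Define
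$$Y_i=\sum_{l\le i}h_lz_l+\sum_{l>i}a_l,\qquad \Omega_i=(\kappa^2-V_i)I+\sum_{l>i}B_l .$$

Fix a Borel set $\mathcal A$. Let $\Psi_i=\mathcal N(Y_i,\Omega_i)(\mathcal A)$ if $\Omega_i\succeq0$, and let $\Psi_i=0$ otherwise. Then $\Psi_0=\mathcal G(\mathcal A)$. Let
$$\mathcal E_i=\{|h_l|\le t_0\text{ and }V_l-v_l\le1\text{ for all }l\le i\},$$
with $\mathcal E_0$ the whole space.

Condition on the first $i-1$ pairs, and suppose that $\mathcal E_{i-1}$ holds. Since $B_l\succeq-(Eh_l^2)I$,
$$\Omega':=\Omega_{i-1}-B_i\succeq\{\kappa^2-V_{i-1}-(v_N-v_i)\}I\succeq I .$$
Thus
$$\phi(u)=\mathcal N(Y_{i-1}-a_i+u,\ \Omega'-I)(\mathcal A)$$
defines a fixed Borel function with values in $[0,1]$. Convolving Gaussian laws gives
$$\Psi_{i-1}=E\phi\{a_i+(I+B_i)^{1/2}G\},\qquad \Psi_i=F_{h_i}(z_i)\quad\text{when }|h_i|\le t_0 .$$
The $i$th pair is independent of the earlier ones, and $0\le\Psi_i\le1$. By Lemma 3, the conditional mean of $\Psi_i-\Psi_{i-1}$ is at most $C\zeta_i$ in absolute value.

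Let $J$ be the first $i$ for which $\mathcal E_i$ fails, with $J=N$ if there is none. Then
$$\Psi_J-\Psi_0=\sum_{i=1}^NI(\mathcal E_{i-1})(\Psi_i-\Psi_{i-1}),$$
so $|E\Psi_J-\Psi_0|\le C\sum_i\zeta_i$. On $\mathcal E_N$ we have $V_N<\kappa^2$, and $\Psi_J=\Psi_N$ is the conditional probability that $S\in\mathcal A$ given all $N$ pairs. Consequently,
$$|P(S\in\mathcal A)-\mathcal G(\mathcal A)|\le C\sum_i\zeta_i+P(\mathcal E_N^c).$$

It remains to bound $P(\mathcal E_N^c)$. Put $\xi_l=h_l^2I(|h_l|\le t_0)$. If every $|h_l|\le t_0$, then $V_i-v_i\le\sum_{l\le i}(\xi_l-E\xi_l)$ for all $i$. Kolmogorov's maximal inequality and Lemma 3 give
$$P(\mathcal E_N^c)\le\sum_iP(|h_i|>t_0)+\sum_iE\xi_i^2\le C\sum_i\zeta_i .$$
This proves Theorem 1.

For Corollary 1, take $\rho=\eta\sigma$. Then
$$\Lambda\le\eta^{-3}N^{-1}\sum_i\|U_N(w_i)\|_* . \tag{S.5}$$
Since $E\{U_N(w_i)\mid x_i\}\le1$, we have $\|U_N(w_i)\|_*^2\le EU_N(w_i)$, and Jensen's inequality gives (a). Part (b) follows from $U_N(t)\le|t|^3/(\sigma^3\sqrt N)$. The moment condition in (c) implies that in (b), and it bounds the second term of Theorem 1 by $\mu\eta^{-m-1}\sqrt{p/N^{m-1}}$. $\square$

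### S3. Proof of Theorem 2

In all three cases, $V\le1$ and $\mathcal G=\mathcal N(0,4I)$.

(a) Sufficiency follows from Corollary 1(c). If $p\ne o(N^{m-1})$, pass to a subsequence on which $p\ge p'=\lceil cN^{m-1}\rceil$ for some $c>0$.

Given the weights, the variables $S_j/2$ are i.i.d. Their first $m$ cumulants are those of $\mathcal N(0,1)$. Hence the conditional mean of $\mathrm{He}_{m+1}(S_j/2)$ equals the $(m+1)$th cumulant, which is
$$c_1N^{-(m+1)/2}\sum_ie_i^{m+1}\qquad\text{with }c_1\ne0 .$$
Uniformly in the weights, $S_j/2$ is sub-Gaussian and converges to $\mathcal N(0,1)$, so all its moments converge. Lyapunov's theorem, applied conditionally, and the law of large numbers for $e_i^{m+1}$ give
$$\frac1{\sqrt{p'}}\sum_{j\le p'}H_{m+1}(S_j/2)\xrightarrow{d}\mathcal N(c_2,1),\qquad c_2\ne0 .$$
Under $\mathcal G$, the same statistic converges to $\mathcal N(0,1)$. So the distance does not tend to zero.

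(b) Given the weights, $S^\circ\sim\mathcal N(0,(4+V-v)I)$. Therefore
$$\sqrt N\big(\|S^\circ\|_2^2/p-4\big)=\sqrt N(V-v)+O_p\big(\sqrt{N/p}\big),$$
which has a nondegenerate normal limit. Under $\mathcal G$ the same statistic tends to zero. Intervals around zero that shrink slowly enough separate the two laws.

(c) Integrating out $x_0$ gives
$$Ee^{\mathrm iS}=e^{-2}\Big[E\exp\Big(\frac{\mathrm iw_1x_1}{\sqrt N}+\frac{w_1^2}{2N}\Big)\Big]^N .$$
Expand using $\exp(\mathrm itx+t^2/2)=\sum_k(\mathrm it)^k\mathrm{He}_k(x)/k!$. The terms $k=1,2$ have mean zero, while
$$E\{w_1^3\mathrm{He}_3(x_1)\}=-\sqrt{2/\pi}\,Ee_1^3\ne0.$$
Thus $Ee^{\mathrm iS}=e^{-2}\{1+\mathrm ic_3N^{-1/2}+O(N^{-1})\}$ with $c_3\ne0$. Characteristic functions differ by at most $2d_{TV}$, and the claim follows. $\square$

### S4. Proof of Theorem 3

Write $u_i=r_i-\varepsilon_i$. This is an affine function of $z_i$ with $Eu_i^2\le\sigma^2$, so $(E|u_i|^q)^{1/q}\le C\sigma\sqrt q$. By (C3), $E(r_i^2\mid x_i)\le\sigma^2+u_i^2$. Hence $\|r_i^2\|_*\le C\sigma^2$, and under (G) one may take $C=3$.

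Since $|w_i|\le|r_i|$, condition (C2) holds. Moreover,
$$A=\frac1N\sum_i\big[E\{w_i^2(z_iz_i^\top-I)\}-E(w_iz_i)E(w_iz_i)^\top\big],$$
so (S.3) gives $\|A\|_F\le C\sigma^2$.

Define $b=N^{-1/2}\sum_iE\{(w_i-r_i)z_i\}$. Because $E(r_ix_i)=\Sigma(\beta^*-\tilde\beta)$,
$$ES=\sqrt N\,\Sigma(\beta^*-\tilde\beta)+\Sigma^{1/2}b .$$
The affine map taking $S$ to $\sqrt N(\hat\beta-\beta^*)$ therefore takes $\mathcal G$ to the Gaussian law in the definition of $d(b)$. Together with (S.3), this gives
$$d(b)\le d_{TV}(S,\mathcal G),\qquad \|b\|_2\le N^{-1/2}\sum_i\|(|r_i|-\tau)_+\|_* . \tag{S.6}$$
We apply Theorem 1 with $\rho=\eta\sigma$.

(a) Since $|w_i|^3\le\tau r_i^2$, we have $\Lambda\le3/(\eta^3\omega)$. Since $(|r|-\tau)_+\le r^2/(4\tau)$, (S.6) gives $\|b\|_2\le3\sigma\omega/4$.

(b), (c) Put $L=N^{-1}\sum_i\|U_N(r_i)\|_*$. By (S.5), $\Lambda\le\eta^{-3}L$. For $\tau\ge\sigma\sqrt N$, we have $(|r|-\tau)_+\le\sigma U_N(r)/\sqrt N$, so $\|b\|_2\le\sigma L$.

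Since $\kappa^2I+A\succeq2\eta^2\sigma^2I$, removing $b$ changes the Gaussian law by at most $\|b\|_2/(\eta\sigma)\le L/\eta$ in total variation.

Next, $U_N(t+t')\le8U_N(t)+8U_N(t')$, so
$$L\le\frac8N\sum_i\|U_N(\varepsilon_i)\|_*+\frac C{\sqrt N}.$$
The average on the right is bounded as in the proof of Corollary 1. Under (I$_m$), we also have
$$\big\||w_i|^{m+1}\big\|_*\le2^m\big\{\mu\sigma^{m+1}+(Eu_i^{2m+2})^{1/2}\big\}\le C\mu\sigma^{m+1}.$$
Theorem 1 and (S.6) now give the stated bounds. $\square$

### S5. Proofs of Theorem 4 and Corollary 2

In this section, constants may also depend on the bounds for $\kappa/\sigma$ and for the eigenvalues of $\Sigma$.

We use Lemma 6 of Cai et al. (2014). Let $Z$ be a centered Gaussian vector in $\mathbb R^p$ with unit variances and correlations $\varrho_{jk}$. Suppose that $\max_{j\ne k}|\varrho_{jk}|$ is bounded away from one and that $\max_j\sum_k\varrho_{jk}^2$ is bounded. Then, as $p\to\infty$,
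$$P\Big(\max_jZ_j^2-2\log p+\log\log p\le t\Big)\to\exp(-\pi^{-1/2}e^{-t/2}). \tag{S.7}$$

Condition on the pilots and $\kappa$. After discarding an event of vanishing probability, we may assume that (C4) and the bounds on $\kappa$ hold, and that (3.2) holds with deterministic $o(\cdot)$ bounds. By Theorem 3(a), we may replace $\sqrt N(\hat\beta-\beta^*)$ by
$$Y=\Delta+D(b+\kappa G+FG),\qquad F=(\kappa^2I+A)^{1/2}-\kappa I .$$
Diagonalizing $A$ shows that $\|F\|_F\le\|A\|_F/\kappa\le C\sigma$.

Put
$$Z_j=\frac{(\Sigma^{-1/2}G)_j}{\Theta_{jj}^{1/2}},\qquad W=\Sigma^{-1/2}(b+FG).$$
The correlation matrix of $Z$ has eigenvalues bounded away from $0$ and $\infty$, so (S.7) applies to $Z$. Every row of $D-\Sigma^{-1/2}=(\tilde\Theta-\Theta)\Sigma^{1/2}$ has norm $o(1/\log p)$. The Gaussian maximal inequality, the bound $\|b\|_2\le\sigma\omega$ and (3.2) therefore give
$$\max_j\big|Y_j-\kappa\Theta_{jj}^{1/2}Z_j-W_j\big|=o_p\big(\sigma/\sqrt{\log p}\big). \tag{S.8}$$

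Since $\omega\to\infty$, we have $E\|W\|_2^2\le C\sigma^2\omega^2$. The set
$$\mathcal J=\{j:EW_j^2>\sigma^2/\log^4p\}$$
thus has $O(\log^5p)$ elements. Each $W_j$ is Gaussian, so
$$\max_{j\notin\mathcal J}|W_j|=O_p(\sigma\log^{-3/2}p).$$
On $\mathcal J$ we have
$$\max_{j\in\mathcal J}|W_j|\le\|W\|_2=o_p\big(\sigma\sqrt{\log p}\big),\qquad \max_{j\in\mathcal J}|Z_j|=O_p\big(\sqrt{\log\log p}\big).$$

Let $T=\max_j|Y_j|/(\kappa\tilde\Theta_{jj}^{1/2})$ and $T_0=\max_j|Z_j|$. By (S.7), $T_0/\sqrt{2\log p}\to1$ in probability. Hence, with probability tending to one, neither maximum is attained in $\mathcal J$. Also $\tilde\Theta_{jj}/\Theta_{jj}=1+o(1/\log p)$ uniformly in $j$. Together with (S.8), this gives
$$T=T_0+o_p\big(1/\sqrt{\log p}\big),\qquad\text{so}\qquad T^2=T_0^2+o_p(1).$$

Applying (S.7) to independent coordinates shows that $q_\alpha^2-2\log p+\log\log p$ converges to the $(1-\alpha)$-quantile of the continuous limit law. Hence $P(T\le q_\alpha)\to1-\alpha$, which proves Theorem 4.

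On the coverage event, $\beta_j^*=0$ implies $|\hat\beta_j|\le\nu_j$, and $|\beta_j^*|>2\nu_j$ implies $|\hat\beta_j|>\nu_j$. Every coordinate of $\mathcal T(\hat\beta)-\beta^*$ is at most $2\nu_j$ in absolute value, and at most $s$ of them are nonzero. This proves Corollary 2. $\square$
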